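# Cutoff for Gibbs sampling of the censored rank likelihood in regular transformation models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The pseudo value method of Sit, Xing, Xu and Gu fits a transformation model by simulating the latent failure times given their ranks. We determine how long a Gibbs sampler needs for this task when the censored times are integrated out. The results cover the Cox, proportional odds and gamma frailty models with bounded pseudo values. They require that a positive fraction of the subjects fail, that a positive fraction outlive the last failure, and that the earlier runs of censored observations be short.

For such data sets with $k$ failures, and for every fixed scan order, the total variation distance from the worst start of polylogarithmic size falls from one to zero at $\{1+o(1)\}(\log k)/(2\lambda)$ sweeps. Here $\lambda\asymp k^{-2}$ is the least eigenvalue of a normalized tridiagonal information matrix. Order $k^2$ sweeps remain necessary in the worst case when the pseudo values are changed adaptively. In contrast, a rejection sampler gives exact draws in expected time linear in the sample size $n$, after preprocessing of cost $O(n\log n)$.

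*Key words and phrases:* Cutoff phenomenon, Gibbs sampler, marginal likelihood, mixing time, pseudo values and transformation models.

## 1 Introduction

In a transformation model for life-time data, the unknown baseline can be eliminated by keeping only the order of the observations (Kalbfleisch & Prentice 1973). Outside the Cox model, the resulting marginal likelihood is usually a high-dimensional integral. Gu et al. (2005) and Li & Gu (2012) maximized it by the Markov chain Monte Carlo stochastic approximation (MCMC-SA) of Gu & Kong (1998). Rank likelihoods also appear in copula estimation and ordinal regression (Hoff 2007, Hoff & Basu 2026).

Sit et al. (2019) built their pseudo value method (PVM) on this algorithm. The linear predictors $\mathbf Y=(Y_1,\ldots,Y_n)^\top$ are estimated first and are then passed to a selection procedure for linear regression. Their theory assumes an accurate first stage, which they compute with $m=50$ Markov transitions per iteration. They report a modest computational burden. How many transitions are needed, and how far the cost can be reduced, are left open.

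When all subjects have the same distribution and none is censored, the Gibbs sampler moves ordered uniform points in an interval. Randall & Winkler (2005) showed that $k$ such points mix in order $k^3\log k$ random updates. Caputo et al. (2020) proved cutoff, that is, an abrupt convergence to equilibrium, at $\pi^{-2}k^2\log k$ updates per site. Caputo et al. (2022) and Labbé & Petit (2025) obtained cutoff for convex gradient interfaces and for a biased walk on the simplex. In these models the mean of an update is linear in its neighbours, which gives exact eigenfunctions in the manner of Wilson (2004). Covariates and censoring remove this structure, because each site has its own nonlinear update. General bounds for smooth, strongly log-concave targets (Ascolani et al. 2024) do not cover the order constraints.

Our objective is to find the limit of this sampling step. The contribution has two parts. First, under the regularity and censoring conditions of Section 2.3, we prove cutoff with an explicit constant. The ranking and the bounded pseudo values are arbitrary, and the data need not follow the model. To our knowledge, even the order of the mixing time was not known in this setting. Second, we show that the same distribution can be sampled exactly in linear expected time after a short preprocessing step. Thus the cost $k^3\log k$ belongs to the Gibbs sampler and can be avoided.

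The proof traps the chain between smooth deformations of a stationary chain. This adapts the perturbed test functions of Evans (1989) and the monotone scheme argument of Barles & Souganidis (1991). We also use the backward walk of the random average process (Ferrari & Fontes 1998) and coupling by change of measure (Arnaudon et al. 2006).

Section 2 describes the samplers and states the results. Section 3 gives examples and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and Algorithm

Let $i_1,\ldots,i_k$ be the labels of the observed failures in increasing order. Let $\mathcal L_r$ contain the subjects censored between the $r$th failure and the next, and put $m_r=|\mathcal L_r|$. The set $\mathcal L_k$ contains those censored after the last failure. Subjects censored before the first failure play no role and are removed, so $n=k+\sum_r m_r$.

### 2.1 General Transformation Models

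Apply a common increasing change of variable that maps the latent times onto $(0,\infty)$. This does not change the Gibbs sampler. On this scale, subject $i$ has a density $f_i$ and a survival function $S_i$ determined by $Y_i$. Define
$$g_r=\log f_{i_r}+\sum_{j\in\mathcal L_r}\log S_j .$$
Integrating the censored times out of the density (2.5) of Sit et al. (2019) leaves
$$P(dx)\propto\exp\Big\{\sum_{r=1}^k g_r(x_r)\Big\}I(0<x_1<\cdots<x_k)\,dx. \tag{2.1}$$
Given $x$, the censored times are independent and can be drawn directly.

Put $x_0=0$ and $x_{k+1}=\infty$. An *update* of site $r$ redraws $x_r$ from the density proportional to $e^{g_r}$ on $(x_{r-1},x_{r+1})$. A *sweep* updates each site once, in an order that is arbitrary but the same in every sweep. Let $\Pi$ be the kernel of one sweep. Since the state space is unbounded, we measure convergence by
$$d(t)=\sup_{x:\,x_k\le\log^2k}\|\Pi^t(x,\cdot)-P\|_{TV}.$$

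Let $\hat x$ maximize the concave function
$$\sum_{r=1}^k\log(x_r-x_{r-1})+\sum_{r=1}^kg_r(x_r). \tag{2.2}$$
This is a nonparametric log-likelihood for the transformation; compare Murphy et al. (1997). Set $R_r=1/(\hat x_r-\hat x_{r-1})$ and $q_r=-g_r''(\hat x_r)$. With $v_0=0$, define
$$\lambda=\min_{v\in\mathbb R^k\setminus\{0\}}\frac{\sum_rR_r^2(v_r-v_{r-1})^2+\sum_rq_rv_r^2}{\sum_rR_r^2v_r^2},\qquad t_*=\frac{\log k}{2\lambda}. \tag{2.3}$$
The numerator is the quadratic form of the observed information of (2.2).

### 2.2 An Exact Sampler

The following algorithm replaces each $g_r$ by a tangent line. Tangent envelopes are standard in one dimension (Gilks & Wild 1992), and Doksum (1987) simulated rank likelihoods from independent draws of order statistics. Here the tangent points are chosen so that the acceptance probability stays bounded away from zero as $k$ grows.

**Step 1:** Compute an approximation $\tilde x$ to $\hat x$ by the bisection in Appendix A1. Put $\tilde R_r=-\sum_{j\ge r}g_j'(\tilde x_j)$.

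**Step 2:** Draw independent exponential spacings $x_r-x_{r-1}$ with rates $\tilde R_r$.

**Step 3:** Accept $x$ with probability $e^{W}$, where
$$W=\sum_r\{g_r(x_r)-g_r(\tilde x_r)-g_r'(\tilde x_r)(x_r-\tilde x_r)\}.$$
Otherwise return to Step 2.

### 2.3 Asymptotic Properties

We consider any sequence of data sets, pseudo values and scan orders with $k\to\infty$. For a fixed constant $A\ge1$, we impose the following conditions.

(C1) Each $\log f_i$ and $\log S_i$ is concave on $[0,\infty)$ and has three continuous derivatives bounded in absolute value by $A$.

(C2) $(\log S_i)'\le-1/A$, and $\ell=\log f_i$ satisfies $(\ell')_+^2\le-A\ell''$ and $\ell'(A)\le0$.

(C3) $n\le Ak$ and $m_k\ge k/A$.

(C4) $\max_{r<k}m_r\le k^{o(1)}$.

**Remark 1.** *Conditions (C1) and (C2) are verified in Section 3. Condition (C3) reflects a study that ends with a positive fraction of the subjects still at risk. Condition (C4) allows runs of censored observations of polylogarithmic length.*

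Below, $c$ and $C$ are positive constants that depend only on $A$, and $k$ is sufficiently large.

**Theorem 1.** *Under (C1) to (C4), $c\le k^2\lambda\le C$. Moreover, for every fixed $\epsilon\in(0,1)$,*
$$d(\lfloor(1-\epsilon)t_*\rfloor)\to1\qquad\text{and}\qquad d(\lceil(1+\epsilon)t_*\rceil)\to0.$$

MCMC-SA changes $\mathbf Y$ while the chain runs. The next result shows that no choice of gains or penalties within (C1) and (C2) removes the factor $k^2$.

**Theorem 2.** *Assume (C3). Before each update, let the pseudo values be chosen as any function of the past, subject to (C1) and (C2). If the initial state $x$ has spacings at most $A/k$, then the state $X(t)$ after $t\le k^2$ sweeps satisfies*
$$\mathbb EX_r(t)\le x_r+C(t+k)^{1/2}/k,\qquad 1\le r\le k.$$
*The same bound holds if the censored times are kept as separate coordinates of the scan and are initially drawn from their conditional laws.*

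Hence, if the initial transformation is too small by a constant, order $k^2$ sweeps are needed to correct it.

**Theorem 3.** *Under (C1) to (C3), the algorithm of Section 2.2 returns an exact draw from $P$, and its acceptance probability is at least $c$. Count arithmetic operations, exponential and uniform draws, and evaluations of $\log f_i$, $\log S_i$ and their derivatives at unit cost. Then Step 1 costs $O(n\log n)$ and each draw has expected cost $O(n)$.*

## 3 Examples

Consider $H(T_i)=Y_i+\varepsilon_i$ with $|Y_i|\le K$.

In the Cox model, the scale $z=e^{H}$ gives $S_i(z)=\exp(-e^{-Y_i}z)$, so (C1) and (C2) hold. Here $q_r=0$, and $R_r$ is the sum of $e^{-Y_i}$ over the $r$th risk set.

In the gamma frailty model, $\Pr(\varepsilon>y)=(1+\vartheta e^y)^{-1/\vartheta}$ for a fixed $\vartheta>0$. The case $\vartheta=1$ is the proportional odds model. Use the scale $z=\log(1+\vartheta e^{H+K})$. Put $\rho_i=e^{-Y_i-K}$ and $p=\rho_ie^z/(1-\rho_i+\rho_ie^z)$. Then $e^{-2K}\le p\le1$ and
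$$p'=p(1-p),\qquad(\log S_i)'=-p/\vartheta,\qquad(\log f_i)'=1-p-p/\vartheta .$$
In particular, $\{(\log f_i)'\}_+^2\le1-p\le-e^{2K}(\log f_i)''$. So (C1) and (C2) hold with $A$ depending on $K$ and $\vartheta$.

For an explicit constant, take the Cox model with $\mathbf Y=0$, no censoring before the last failure, and $k/n\to\rho\in(0,1)$. Then $R_r=n-r+1$, and $k^2\lambda$ converges to the least eigenvalue $\omega^2$ of
$$-\{(1-\rho s)^2v'\}'=\omega^2(1-\rho s)^2v,\qquad v(0)=v'(1)=0.$$
The eigenfunction is $\sin(\omega s)/(1-\rho s)$. Therefore
$$t_*\sim\frac{k^2\log k}{2\omega^2},\qquad(1-\rho)\,\omega\cos\omega+\rho\sin\omega=0,\quad\omega\in(\pi/2,\pi).$$
As an illustration of scale only, take $n=240$ and $k=138$, the sizes in the lymphoma study analysed by Sit et al. (2019). This asymptotic formula then gives about $10^4$ sweeps.

## 4 Discussion

Under our conditions, the choice of a fixed scan order does not change even the leading constant of the mixing time. Replacing the Gibbs sampler reduces the cost of a draw from order $k^3\log k$ updates to order $k$ operations. These results concern the computation of the pseudo values and do not address the selection theorems of Sit et al. (2019).

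Three cases remain outside Theorem 1. The probit model does not satisfy our regularity conditions, because its hazard ratios are unbounded in the left tail. Studies in which few subjects outlive the last failure violate (C3). For the sampler that keeps the censored times as separate coordinates, we prove only the bound of Theorem 2.

## Appendix: Proofs

We write $\xi\prec y$, or $\xi=O_\prec(y)$, if $\Pr(|\xi|>k^\delta y)\le k^{-Q}$ for all fixed $\delta,Q>0$ and all large $k$. Such bounds are uniform in sites and times, and polynomially many of them may be used simultaneously. The notation also applies to deterministic quantities. Inequalities between vectors are coordinatewise.

Extend each $g_r$ to the negative axis by its second-order Taylor polynomial at zero. Only arguments above $-o(1)$ will occur. On that range, $|g_r'|$, $|g_r''|$ and the Lipschitz constant of $g_r''$ are at most $C(1+m_r)$, and $g_k'\le-ck$. On $[0,\infty)$ we also have $g_r'\le A$ and $(g_r')_+^2\le-Ag_r''$.

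### A1 The stationary law and the proof of Theorem 3

The function (2.2) is strictly concave and tends to $-\infty$ at the boundary and at infinity. So $\hat x$ exists. With $R_{k+1}=0$, it satisfies
$$R_{r+1}=R_r+g_r'(\hat x_r),\qquad1\le r\le k. \tag{A.1}$$
Thus $R_r\le An$ and $R_k\ge ck$. If $\hat x_r\ge A$, then (C2) gives $R_r\ge R_k$. The corresponding spacings sum to at most $C$, so $\hat x_k\le C$. Finally, $R_{r+1}\le R_r+A\le R_re^{A/R_r}$ gives $R_k\le R_re^{A\hat x_k}$. Therefore
$$ck\le R_r\le Ck,\qquad\sum_rq_r\le Ck,\qquad\sum_r|R_{r+1}-R_r|\le Ck. \tag{A.2}$$
The discrete Poincaré inequality and the test vector $v_r=r/k$ now give $c\le k^2\lambda\le C$.

Let $P_0$ be the law with independent exponential spacings of rates $R_r$. Summation by parts in (A.1) shows that $dP/dP_0\propto e^W$ when $\tilde x=\hat x$. Moreover,
$$0\ge W\ge-\frac A2\sum_r(1+m_r)(x_r-\hat x_r)^2,\qquad\mathbb E_{P_0}(x_r-\hat x_r)^2\le C/k.$$
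Jensen's inequality gives $\mathbb E_{P_0}e^W\ge c$. Hence $P\le CP_0$. In particular, under $P$,
$$x_r-\hat x_r\prec k^{-1/2},\qquad x_r-x_{r-1}\prec k^{-1},\qquad\Pr(x_{r+1}-x_{r-1}\le y)\le Ck^2y^2. \tag{A.3}$$

For Step 1, start from a trial value $R_1^\circ$ and run
$$\tilde x_r=\tilde x_{r-1}+1/R_r^\circ,\qquad R_{r+1}^\circ=R_r^\circ+g_r'(\tilde x_r),$$
stopping if a rate becomes nonpositive. Since $g_r'$ is nonincreasing, induction shows that $R_1^\circ,\ldots,R^\circ_{k+1}$ are all positive if and only if $R_1^\circ>R_1$. So $O(\log n)$ bisections give $0\le R_1^\circ-R_1\le1$.

The differences $\Delta_r=R_r^\circ-R_r$ are then nondecreasing and satisfy
$$0\le\hat x_r-\tilde x_r\le C\Delta_r/k,\qquad\Delta_{r+1}\le\Delta_r\{1+C(1+m_r)/k\}.$$
It follows that $\|\tilde x-\hat x\|_\infty\le C/k$ and $\tilde R_r=R_r+O(1)$. The preceding calculation therefore applies to $\tilde x$ and $\tilde R$ as well. This proves Theorem 3. ∎

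### A2 The monotone coupling

Let $G_r$ be a primitive of $e^{g_r}$, and define
$$M_r(y,z;u)=G_r^{-1}\{(1-u)G_r(y)+uG_r(z)\},$$
with $z=\infty$ when $r=k$. We allow $y\ge z$ in this formula. An update sets $x_r=M_r(x_{r-1},x_{r+1};U)$ with $U$ uniform. Coupled chains use the same uniforms.

Put $\phi(u)=\exp g_r(M_r(y,z;u))$ and $\Delta=G_r(z)-G_r(y)$. Differentiation gives
$$\phi'=\Delta\,g_r'(M_r),\qquad\phi''=\Delta^2g_r''(M_r)/\phi, \tag{A.4}$$
$$p_-:=\partial_yM_r=\frac{(1-u)\phi(0)}{\phi(u)},\qquad p_+:=\partial_zM_r=\frac{u\,\phi(1)}{\phi(u)}. \tag{A.5}$$
For $r=k$ we have $p_+=0$. Since $\phi$ is concave, $p_\pm\ge0$ and $p_-+p_+\le1$. Updates therefore preserve the order of two chains and do not increase their sup-norm distance.

*Reduction to one scan.* Put $o_1=1$. Let $o_{r+1}=o_r+1$ if $r$ precedes $r+1$ in the scan, and $o_{r+1}=o_r-1$ otherwise. Give the $j$th update of site $r$ the label $2j+o_r$. Updates of neighbouring sites occur in the order of their labels, and updates of non-neighbouring sites commute. We may therefore execute all updates in label order.

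Call *step $t$* the update of all sites with the parity of $t$. Since $|o_r|\le k$, we obtain
$$\Pi^t=K_1\cdot(2t-O(k)\text{ steps})\cdot K_2,\qquad(2t+O(k)\text{ steps})=K_3\Pi^tK_4, \tag{A.6}$$
where each $K_j$ is a product of updates. From here to the end of A6, time is counted in steps, and $X'$ denotes a stationary chain.

**Lemma 1.** *Two coupled chains with deterministic initial states satisfy*
$$\mathbb E\|X(t)-\bar X(t)\|_\infty\le Ce^{-ct/k^2}\|X(0)-\bar X(0)\|_\infty .$$

*Proof.* Let $\alpha=1/(1+A)$ and $\theta(u)=(1-u)\theta_-+u\theta_+$, where $0\le\theta_-\le\theta_+$ and $\theta_+>0$. Since $\theta'/\theta\ge0$,
$$\frac{(\phi\theta^\alpha)''}{\phi\theta^\alpha}=\frac{\phi''}\phi+2\alpha\frac{\phi'}\phi\frac{\theta'}\theta-\alpha(1-\alpha)\Big(\frac{\theta'}\theta\Big)^2\le\frac{\Delta^2}{\phi^2}\Big\{g_r''+\frac{(g_r')_+^2}A\Big\}\le0 .$$
Hence $p_-\theta_-^\alpha+p_+\theta_+^\alpha\le\theta(u)^\alpha$.

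Start an auxiliary process at $\theta_0=0$ and $\theta_1=\cdots=\theta_k=1$. Update it with the same uniforms, by $\theta_r\leftarrow(1-U)\theta_{r-1}+U\theta_{r+1}$ for $r<k$ and by $\theta_k\leftarrow\theta_{k-1}$. It remains nondecreasing in $r$. The mean value theorem and induction give
$$|X_r(t)-\bar X_r(t)|\le\theta_r(t)^\alpha\|X(0)-\bar X(0)\|_\infty .$$
The mean $\mathbb E\theta_k(t)$ is the survival probability of a simple random walk reflected at $k$ and absorbed at $0$. It is at most $Ce^{-ct/k^2}$. Jensen's inequality completes the proof. ∎

### A3 A barrier function

Fix $0<\epsilon<1/20$. In A3 to A5, constants may also depend on $\epsilon$. Let $D=\mathrm{diag}(R_r^2)$ and $b=(1,\ldots,1,k)^\top$. Let $\mathcal I$ be the matrix of the numerator in (2.3):
$$(\mathcal Iv)_r=R_r^2(v_r-v_{r-1})-R_{r+1}^2(v_{r+1}-v_r)+q_rv_r .$$

We use two choices of a rate $\mu$. The first is $\mu=(1-\epsilon)\lambda$. For the second, (A.2) and the min-max principle show that the $j$th eigenvalue of $D^{-1}\mathcal I$ is at least $cj^2/k^2$. Only boundedly many eigenvalues lie below $2\lambda$. So we can choose $\mu\in(\lambda,(1+\epsilon)\lambda]$ at distance at least $c\lambda$ from the spectrum. For either choice, set
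$$v=(\mathcal I-\mu D)^{-1}b .$$

Every vector $y$ satisfies $y^\top\mathcal Iy\ge ck\|y\|_\infty^2$ and $|b^\top y|\le2k\|y\|_\infty$. Thus $b^\top\mathcal I^{-1}b\le Ck$. Expansion in eigenvectors gives $v^\top\mathcal Iv\le Cb^\top\mathcal I^{-1}b$, and hence $\|v\|_\infty\le C$.

If $\mu<\lambda$, then $\mathcal I-\mu D$ is positive definite with nonpositive off-diagonal entries, so $v\ge0$. If $\mu>\lambda$, let $\varphi\ge0$ be the eigenvector for $\lambda$. The identity $(\lambda-\mu)\varphi^\top Dv=\varphi^\top b$ shows that $v_{r_*}\le-c$ for some $r_*$.

Put $s_r=R_r(v_r-v_{r-1})$. Summing the equations for $v$ from $r$ to $k$ gives $|s_r|\le C$. By (A.1), with derivatives of $g_r$ evaluated at $\hat x_r$, these equations read
$$\begin{aligned}R_r(s_{r+1}-s_r)+g_r's_{r+1}+g_r''v_r&=-\mu R_r^2v_r-1\qquad(r<k),\\ g_k's_k+g_k''v_k&=-\mu R_k^2v_k-k.\end{aligned} \tag{A.7}$$
In particular, $s_{r+1}-s_r\prec1/k$ by (C4).

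Choose a constant $\kappa>0$ such that $\kappa\mu\max_rR_r^2\le1/2$ and, when $\mu>\lambda$, $\kappa\le|v_{r_*}|/2$. Interpolate the points $(\hat x_r,v_r+\kappa)$, $0\le r\le k$, linearly, and continue linearly beyond both ends. Convolve the result with a smooth, compactly supported probability kernel of bandwidth $h=k^{-0.45}$. Call this function $\psi$. Then
$$|\psi'|\le C,\quad\psi''\prec1,\quad\psi'''\prec1/h,\quad\psi(\hat x_r)=v_r+\kappa+O(h),\quad\psi'(\hat x_r)=s_r+O_\prec(h), \tag{A.8}$$
where $s_0=s_1$.

**Lemma 2.** *Let $\Gamma_r=(\psi''+g_r'\psi'+g_r''\psi)(\hat x_r)$. There are a constant $c_0>0$ and numbers $\omega_r$, all of whose partial sums are $O_\prec(h/k)$, such that*
$$\Gamma_r/R_r^2\le\omega_r-\mu(v_r+\kappa)-c_0k^{-2},\qquad r<k. \tag{A.9}$$
*Moreover, $g_k'\psi'+g_k''\psi\le-k/2$ on $[\hat x_k-h,\hat x_k+h]$.*

*Proof.* Define $R_r\omega_r=\psi''(\hat x_r)/R_r-(s_{r+1}-s_r)$. By (A.7) and (A.8),
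$$\Gamma_r=R_r^2\omega_r-\mu R_r^2v_r-1-\kappa q_r+O_\prec(h).$$
This gives (A.9). A Riemann sum estimate yields
$$\sum_{r\le j}\frac{\psi''(\hat x_r)}{R_r}=\psi'(\hat x_j)-\psi'(0)+O_\prec\Big(\frac1{hk}\Big)=s_{j+1}-s_1+O_\prec(h).$$
So the partial sums of $R_r\omega_r$ are $O_\prec(h)$. The sequence $(1/R_r)_{r\le k}$ has size and total variation $O(1/k)$, and summation by parts proves the claim about $\omega_r$. On the stated interval, the second line of (A.7) gives $g_k'\psi'+g_k''\psi=-k-\kappa q_k+O_\prec(kh)$. ∎

### A4 Propagation of the barrier

Let $\Psi_a(z)=z+a\psi(z)$, applied coordinatewise to vectors. Let $\tau=2\lceil k^{1.2}\rceil$.

**Lemma 3.** *Let $0<a\le k^{-\epsilon}$ be deterministic and put $a'=a(1-\mu\tau/2)$. For every fixed $Q$ and all large $k$, outside an event of probability $k^{-Q}$,*
$$X(0)\le\Psi_a(X'(0))\quad\text{implies}\quad X(\tau)\le\Psi_{a'}(X'(\tau)).$$
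*For $-k^{-\epsilon}\le a<0$, the same holds with both inequalities reversed.*

*Proof.* Write $\Psi=\Psi_a$, which is increasing. At an update of site $r$, put $y=X'_{r-1}$, $z=X'_{r+1}$ and $L=z-y$. Define the defect
$$\xi_r=a^{-1}\{M_r(\Psi y,\Psi z;U)-\Psi M_r(y,z;U)\}.$$

*(i) The defect at interior sites.* Let $r<k$. The point $\Psi^{-1}M_r(\Psi y,\Psi z;U)$ is the $U$-quantile of the density proportional to $e^{g_r+\zeta}$ on $(y,z)$, where $\zeta=g_r\circ\Psi-g_r+\log\Psi'$. By (A.3) and (A.8), on this interval,
$$\zeta'=a\{\Gamma_r+O_\prec(|a|+k^{-1/2}/h)\}=a\{\Gamma_r+O_\prec(k^{-\epsilon})\}.$$
For $0\le s\le1$, let $M^s$ be the $U$-quantile of the density $\rho_s\propto e^{g_r+s\zeta}$ on $(y,z)$. Then $\rho_s=L^{-1}\{1+O_\prec(1/k)\}$ and
$$\partial_sM^s=\frac{U(1-U)}{\rho_s(M^s)}\{\mathbb E_s(\zeta\mid\text{above }M^s)-\mathbb E_s(\zeta\mid\text{below }M^s)\}.$$
The two conditional mean positions differ by $(L/2)\{1+O_\prec(1/k)\}$. Integrating in $s$ gives
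$$\xi_r=\tfrac12U(1-U)L^2\Gamma_r+O_\prec(k^{-2-\epsilon}). \tag{A.10}$$
In particular, $\xi_r\prec k^{-2}$.

*(ii) The defect at the last site.* Let $J(z)=\int_0^\infty e^{g_k(z+s)-g_k(z)}ds$ be the reciprocal hazard. Under the normalized integrand, $\mathbb Es^2\le Ck^{-2}$ and $\mathbb E\{sg_k'(z+s)\}=-1$. Hence
$$(\log J)'(z)=\mathbb E\{g_k'(z+s)-g_k'(z)\}=g_k''(z)/|g_k'(z)|+O(1/k). \tag{A.11}$$
The variable $\Psi^{-1}M_k(\Psi y,\infty;U)$ has hazard $\Psi'/(J\circ\Psi)$. Within distance $h$ of $\hat x_k$, the logarithm of its ratio to $1/J$ equals
$$a\{-(g_k'\psi'+g_k''\psi)/|g_k'|+o(1)\}.$$
By Lemma 2, this has the sign of $a$. By (A.3), both $y$ and $M_k(y,\infty;U)$ lie in that window. Comparing cumulative hazards gives $\xi_k\le0$.

*(iii) A comparison process.* Start $B$ at $\Psi(X'(0))$ and update it with the same uniforms, with two modifications. Its left boundary is $B_0=\Psi(0)+ae_0$, where $e_0=-C_1\tau k^{-2}$ for a large constant $C_1$. In addition, each update of site $k$ is followed by adding $-a\xi_k$.

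Since $\psi(0)=\kappa+o(1)$, both modifications act in the direction of the sign of $a$. By monotonicity, the hypothesis of the lemma implies $X\le B$ throughout if $a>0$, and $X\ge B$ if $a<0$. Put $e_r=\{B_r-\Psi(X_r')\}/a$. It suffices to prove
$$e_i(\tau)\le-\tfrac12\mu\tau\,\psi(X_i'(\tau)),\qquad1\le i\le k. \tag{A.12}$$

Initially $e_r=0$ for $r\ge1$. The updates are
$$e_r\leftarrow p_-e_{r-1}+p_+e_{r+1}+\xi_r\quad(r<k),\qquad e_k\leftarrow p_-e_{k-1},$$
where $p_\pm$ are now averages of (A.5) along a segment. Thus $\|e\|_\infty\prec\tau k^{-2}\asymp k^{-0.8}$ throughout. For $r<k$, the two arguments of $M_r$ along the segment therefore differ by $O_\prec(k^{-0.8})$. By (A.4) and (A.5),
$$\frac{p_-}{1-U},\ \frac{p_+}U=1+O_\prec(k^{-0.8}),\qquad1-p_--p_+\prec k^{-1.6}. \tag{A.13}$$
At the last site, $\partial_yM_k=J(M_k)/J(y)$ and $M_k-y\le Ck^{-1}|\log(1-U)|$. So (A.11) gives $1-p_-\prec1/k$ there.

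*(iv) The backward walk.* Suppose site $i$ is updated at step $\tau$. For the other parity, replace $\tau$ by $\tau-1$ below.

Given the uniforms, define a walk with $I_0=i$ as follows. From an interior site $I_j$, it moves right with probability $U$ and left otherwise, where $U$ is the uniform used at that site at step $\tau-j$. From $k$ it moves left. It stops at $0$, at a time $\sigma$. Write $\mathbb E^U$ for expectation over the walk alone, $\nu_j(r)=\Pr^U(I_j=r)$ for $1\le r<k$, and $N$ for the number of visits to $k$ by time $\tau$.

After averaging over the uniforms, $I$ is a reflected and absorbed simple random walk. Thus $N$ and $\max_{j\le\tau}|I_j-i|$ have $L^q$ norms $O(\tau^{1/2})$ for every fixed $q$. By Jensen's inequality, their $\mathbb E^U$-means are $O_\prec(\tau^{1/2})$.

Iterating the recursion for $e$ gives an expectation over a killed walk with step weights $p_\pm$. Its payoff is uniformly $O_\prec(\tau k^{-2})$. Normalize the weights to sum to one. By (A.13), the resulting path law has relative entropy $O_\prec(\tau k^{-1.6})$ with respect to that of $I$. Their total variation distance is therefore $O_\prec(k^{-0.2})$. The weight lost to killing along a path is $O_\prec(\tau k^{-1.6}+N/k)$. Consequently,
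$$e_i(\tau)=\sum_{j<\tau}\sum_{r<k}\nu_j(r)\xi_r(\tau-j)+e_0{\Pr}^U(\sigma\le\tau)+O_\prec(\tau k^{-2.2}). \tag{A.14}$$

*(v) Averaging.* We first show that
$$\sum_{j<\tau}\|\nu_j\|_2^2\prec\tau^{1/2}. \tag{A.15}$$
Take two walks $I,I'$ that are independent given the uniforms, and stop when either is absorbed. The left side of (A.15) is their conditional mean number of meetings at interior sites.

Unconditionally, the pair is a Markov chain. The distance $|I-I'|$ has drift $2/3$ at an interior meeting, drift $-1$ when exactly one walk is at $k$, and no drift otherwise. From any starting pair of equal parity, the mean number of meetings is therefore $O(\tau^{1/2})$. By the Markov property, its $q$th moment is at most $q!(C\tau^{1/2})^q$. Jensen's inequality proves (A.15).

The vector $\nu_j$ is independent of the state before step $\tau-j$ and of the uniforms at that step. Under $P_0$, the leading terms in (A.10) are independent over sites of the same parity. Their means are
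$$\tfrac16(R_r^{-2}+R_r^{-1}R_{r+1}^{-1}+R_{r+1}^{-2})\Gamma_r=\frac{\Gamma_r}{2R_r^2}+O_\prec(k^{-3}).$$
Apply the Marcinkiewicz–Zygmund inequality at each step, and use $P\le CP_0$. By (A.15), replacing $\xi_r$ by $\Gamma_r/(2R_r^2)$ in (A.14) costs
$$O_\prec\Big(k^{-2}\sum_{j<\tau}\|\nu_j\|_2+\tau k^{-2-\epsilon}\Big)=O_\prec(k^{-2}\tau^{3/4}+\tau k^{-2-\epsilon}).$$

Now use (A.9). By Lemma 2, there is a sequence $F$ with second differences $\omega_r$ and first differences $O_\prec(h/k)$. The martingale decomposition of $F(I_j)$, including the reflection term, gives
$$\mathbb E^U\sum_{j<\sigma\wedge\tau}\omega_{I_j}I(I_j<k)\prec(h/k)\tau^{1/2}\asymp\tau k^{-2.05}.$$
Here again we bound the unconditional moments and then apply Jensen's inequality.

Finally, $|v_{I_j}-v_i|\le C|I_j-i|/k$ and $\mathbb E^UN\prec\tau^{1/2}$. Put $\beta_i=\{\mu(v_i+\kappa)+c_0k^{-2}\}/2$. Collecting the bounds yields
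$$e_i(\tau)\le-\beta_i\,\mathbb E^U(\sigma\wedge\tau)+e_0{\Pr}^U(\sigma\le\tau)+O_\prec(\tau k^{-2-\epsilon}).$$
Choose $C_1\ge k^2\max_i|\beta_i|$. Then the right side is at most $-\beta_i\tau+O_\prec(\tau k^{-2-\epsilon})$. Since $\psi(X_i'(\tau))=v_i+\kappa+O_\prec(h)$, the term containing $c_0$ absorbs all the errors. This proves (A.12). ∎

### A5 From uniform distance to total variation

**Lemma 4.** *If $X'(0)\sim P$ and $\|X(0)-X'(0)\|_\infty\le\eta:=Ck^{-1/2-\epsilon}$ with probability tending to one, then the law of $X(k^2+2)$ is within $o(1)$ of $P$ in total variation.*

*Proof.* Let $\gamma=k^{-2}\log^2k$. Take a smooth function $0\le\chi\le1$ with compact support in $(0,1)$ that equals one on $[0.1,0.9]$. Start a process $Z$ at $X'(0)$. At an update of site $r$, write
$$Q(u)=M_r(Z_{r-1},Z_{r+1};u),\qquad\bar Q(u)=M_r(X_{r-1},X_{r+1};u),\qquad L=Z_{r+1}-Z_{r-1}.$$
Set $X_r=\bar Q(U)$, and apply the controlled update
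$$Z_r=T(U),\qquad T=Q+\gamma\chi(\bar Q-Q).$$
Let $\Sigma$ be the running sum of $(k+1/L)^2$ over the updates. Switch permanently to ordinary updates before any step that would make $\Sigma>k^{5+\epsilon}$. If the initial distance exceeds $\eta$, use ordinary updates from the start.

While the control is on, $\|X-Z\|_\infty\le\eta$. Concavity gives $|\phi'/\phi|\le1/\min(u,1-u)$. So (A.5) implies $|\partial_up_\pm|\le C$ on the support of $\chi$, and hence
$$|T-Q|+|T'-Q'|\le C\gamma\eta .$$
The conditional log-density is $Ck$-Lipschitz, so the density is at most $C(k+1/L)$. This is also a bound on $1/Q'$.

It follows that $T$ is increasing and has the same range as $Q$. The ratio of the ordinary density to the controlled density at $T(u)$ is
$$e^{g_r(T)-g_r(Q)}\,T'/Q'=1+O\{\gamma\eta(k+1/L)\}=1+o(1).$$
By the chain rule and convexity of relative entropy, the first $k^2$ steps of $Z$ have relative entropy at most
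$$C\gamma^2\eta^2k^{5+\epsilon}\le Ck^{-\epsilon}\log^4k$$
with respect to the stationary chain.

For the stationary chain, (A.3) shows that all the intervals exceed $k^{-5}$ with probability tending to one, and that $\mathbb E\min(L^{-2},k^{10})\le Ck^2\log k$. There are at most $k^3$ updates, so $\Sigma\le k^{5+\epsilon}$ with probability tending to one. By Pinsker's inequality, the same holds for $Z$. Thus the control stays on with probability tending to one.

Put $p=\lceil4/\gamma\rceil$. Then $\mathbb E\{1-\gamma\chi(U)\}^p\le0.2+e^{-4}<1/4$. With $\delta=X-Z$, a controlled update gives
$$|\delta_r|^p\le\{1-\gamma\chi(U)\}^p(|\delta_{r-1}|^p+|\delta_{r+1}|^p),$$
where $\delta_0=\delta_{k+1}=0$. So the mean of $\sum|\delta_r|^p$ over the newly updated sites, on the event that the control is on, at least halves at each step. After $k^2$ steps, with probability tending to one, these sites satisfy
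$$|\delta_r|\le(k^22^{-k^2})^{1/p}\le e^{-c\log^2k}.$$

Use ordinary updates at the next step. The two conditional laws at each site are truncations of the same density, and their total variation distance is at most $C(k+1/L)e^{-c\log^2k}$. Maximal couplings make all these sites agree with probability tending to one. One further step makes $X=Z$. Since the law of $Z$ is within $o(1)$ of $P$, the lemma follows. ∎

### A6 Proof of Theorem 1

The bounds on $\lambda$ were proved in A1. Fix $0<\epsilon<1/20$.

*Upper bound.* Start with $x_k\le\log^2k$ and couple with a stationary chain. With probability tending to one, their distance after $K_1$ in (A.6) is at most $\log^2k$. By Lemma 1, it is at most $k^{-2\epsilon}$ with probability tending to one after $C\epsilon k^2\log k$ further steps. This $C$ depends only on $A$.

Take $\mu=(1-\epsilon)\lambda$. Then $\psi(X_r')\ge\kappa/2$ for all $r$ with probability tending to one. Hence
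$$\Psi_{-a}(X')\le X\le\Psi_a(X'),\qquad a=k^{-\epsilon}.$$
Apply Lemma 3 on $\lceil\log k/(\mu\tau)\rceil$ consecutive blocks. With probability tending to one, the distance becomes $O(k^{-1/2-\epsilon})$. Lemma 4 then gives convergence in total variation, uniformly in the start.

The total number of steps is at most $(1+C\epsilon)(\log k)/\lambda$, with $C$ depending only on $A$. The kernel $K_2$ does not increase total variation. Since a sweep corresponds to two steps and $\epsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Take the choice $\mu>\lambda$ from A3, and let $a=-k^{-\epsilon}$ and $X(0)=2\hat x$. Since $\psi(z)\ge\kappa/2-Cz$ for $z\ge0$, (A.3) gives $X(0)\ge\Psi_a(X'(0))$ with probability tending to one.

Let $t$ be the largest multiple of $\tau$ below $(1-4\epsilon)(\log k)/\lambda$. By Lemma 3 and $\psi(\hat x_{r_*})\le-c$, with probability tending to one,
$$X_{r_*}(t)-X'_{r_*}(t)\ge ck^{-\epsilon}(1-\mu\tau/2)^{t/\tau}\ge ck^{-1/2+\epsilon/2}.$$
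So the event $\{x_{r_*}>\hat x_{r_*}+k^{-1/2+\epsilon/4}\}$ has probability tending to one for $X(t)$. By (A.3), its probability under $P$ tends to zero.

After $K_3$ in (A.6), the chain is still within a constant of the stationary chain, with probability tending to one. It therefore lies in the set of starts defining $d$. As neither $K_4$ nor further steps increase total variation, $d(\lfloor(1-5\epsilon)t_*\rfloor)\to1$. ∎

### A7 Proof of Theorem 2

Put $E_r=\mathbb Ee^{AX_r}$. Since $g_r'\le A$, the updated value of $e^{AX_r}$ has a nonincreasing conditional density, whichever pseudo values are chosen. Its conditional mean is at most the midpoint of its range. At site $k$, the new spacing has hazard at least $ck$. The updates therefore satisfy
$$E_r^{\rm new}\le\tfrac12(E_{r-1}+E_{r+1})\quad(r<k),\qquad E_k^{\rm new}\le(1+C/k)E_{k-1}.$$

Iterating these deterministic inequalities backwards gives
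$$E_r\le\mathbb E\{e^{Ax_I}(1+C/k)^N\}.$$
Here $I$ is the final position of a simple random walk from $r$ that is reflected at $k$ and stopped at $0$ or on reaching the initial data, and $N$ counts its visits to $k$. By the labelling in A2, the walk makes at most $2t+2k$ moves.

Both $N$ and the maximal displacement have exponential tails of Gaussian type on the scale $(t+k)^{1/2}$. Since $x_I\le x_r+A|I-r|/k$ and $t\le k^2$, we obtain
$$E_r\le e^{Ax_r}\{1+C(t+k)^{1/2}/k\}.$$
Jensen's inequality gives the result.

Suppose now that the censored times are separate coordinates. They can only lower the right endpoint of an update, so the inequality for $r<k$ still holds. Each time in $\mathcal L_k$ is refreshed between successive updates of site $k$. The excess of their minimum over $X_k$ is stochastically smaller than an exponential variable of rate $m_k/A$. Thus
$$E_k^{\rm new}\le\tfrac12E_{k-1}+\tfrac12(1+C/k)E_k .$$
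The same argument applies, with a walk that stays at $k$ with probability $1/2$ at each visit. ∎
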